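\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Upload Cost of Scalar Linear Byzantine-Resistant PIR with Optimal Download Rate and Optimal File Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the length of queries in Private Information Retrieval (PIR) from $k$ replicated servers, of which $t$ may collude and $b$ may lie. We consider scalar linear schemes at the asymptotic capacity: a file has $\ell=k-2b-t$ symbols of $\FF_q$, and each server returns one linear combination of the stored symbols. In the scheme of Kruglik, Dau, Kiah and Wang, which has these parameters, every query is as long as the whole database. We ask whether this is necessary. Suppose that the rate $\ell/k$ is bounded away from zero, that $2k<q\le4k$, and that the number of files tends to infinity. We show that the least expected query length, per server and per file, is $\log k$ bits for $t=1$, $\Theta(k)$ bits for $t=2$, and $\Theta(k\log k)$ bits for $t\ge3$. Thus, in this class, queries can be asymptotically shorter than the database exactly when $t\le2$. The upper bound for $t=2$ comes from a new scheme that multiplies linear factors. The lower bounds for $t\geq2$ hold over every finite field and come from the joints problem of incidence geometry.
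\end{abstract}

\section{Introduction}
In Private Information Retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user reads one of $m$ files replicated on $k$ servers without disclosing which one. A scheme is $t$-private if no $t$ servers jointly learn anything about the index. It is $b$-byzantine resistant if the user obtains the right file even when $b$ answers are wrong. Banawan and Ulukus~\cite{BU} found the best download rate of such schemes. As $m\to\infty$ it tends to
\begin{equation}\label{cap}
C(t,b,k)=\frac{\ell}{k},\qquad \ell\triangleq k-2b-t.
\end{equation}

Kruglik, Dau, Kiah and Wang~\cite{KDKW} attain~\eqref{cap} with files of only $\ell$ symbols of $\FF_q$, $q\ge k$, and show that this file size is optimal among balanced schemes. In their scheme, called $\Pi_2$, each server returns one $\FF_q$-linear combination of the stored symbols. We call any scheme with these two features \emph{scalar linear}. A query of $\Pi_2$ is a uniformly random string of $m\ell\log q$ bits, which is exactly the size of the database. This cost is amortized in~\cite{KDKW} by repeating the scheme, and repetition gives up the small file size. We therefore ask: \emph{at this download rate and this file size, must the queries be as long as the database?}

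Earlier work on upload at the optimal rate mostly concerns $t=1$ and $b=0$. Blackburn, Etzion and Paterson~\cite{BEP} give download-optimal schemes with short queries. Tian, Sun and Chen~\cite{TSC} (for decomposable schemes) and Sun and Jafar~\cite{SJ} (for the maximum download) show that the least upload at the exact $m$-file capacity is $(m-1)\log k$ bits per server. With collusion, the optimal-rate constructions in~\cite{KDKW,Taj,FIKW,BW} use Reed--Solomon or CNF secret sharing. Shorter queries are available at lower rates~\cite{WY,FIKW}. We know of no earlier result that determines how the upload at rate~\eqref{cap} grows with $k$ when servers collude.

We answer the question for scalar linear schemes with perfect privacy and zero error. The query distribution is arbitrary, and we measure the expected query length per server and per file as $m\to\infty$. Let $k$ grow with $\ell/k$ bounded away from zero and $2k<q\le4k$, so that a file has $\Theta(k\log k)$ bits. There are three cases.
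\begin{itemize}
\item \textit{$t=1$.} The optimum is $\log k$ bits. This is an easy adaptation of~\cite{TSC}, included as a baseline.
\item \textit{$t=2$.} The optimum is $\Theta(k)$ bits. Our scheme keeps the file size, the download rate and the recovery threshold of $\Pi_2$, and its queries are shorter by a factor of order $\log k$.
\item \textit{$t\ge3$.} The optimum is $\Theta(k\log k)$ bits. Every scheme uploads at least a fraction $\frac{t-2}{t-1}-o(1)$ of what $\Pi_2$ does.
\end{itemize}
The lower bounds rest on the observation that the subspaces spanned by the queries form \emph{joints}, that is, points lying on lines with independent directions. This lets us apply the polynomial method developed for the joints problem~\cite{GK,Zhang,YZ}. The scheme for $t=2$ is modelled on the standard extremal configuration for the same problem.

\section{Preliminaries}
\subsection{Notations}
We write $[k]=\{1,\ldots,k\}$ and $(y)_+=\max(y,0)$. Logarithms and the entropy $H$ are in base two, and $\Tr$ is the trace from $\FF_{q^s}$ to $\FF_q$. Throughout, $t\ge1$, $b\ge0$, $\ell\ge1$ and
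\[
n\triangleq k-2b=\ell+t.
\]
The database is $\mathbf{x}=(x^{(1)},\ldots,x^{(m)})$ with $x^{(i)}\in\FF_q^\ell$. We write $\FF_q^{m\ell}=E_1\oplus\cdots\oplus E_m$, where $E_i$ consists of the vectors supported on file $i$. For a tuple $Q=(Q_1,\ldots,Q_k)$ and $T\subseteq[k]$, we put $Q_T=(Q_j)_{j\in T}$.

\subsection{Scalar Linear $k$-Server PIR Schemes}
\begin{definition}[scalar linear scheme]
A scalar linear $(t,b,k)$-scheme over $\FF_q$ consists of distributions $P_1,\ldots,P_m$ on tuples $Q\in(\FF_q^{m\ell})^k$. To retrieve file $\iota$, the user draws $Q$ from $P_\iota$ and asks server $j$ for $\langle Q_j,\mathbf{x}\rangle$. Two properties are required.
\begin{enumerate}
\item (\textit{Privacy}) For every $T\subseteq[k]$ of size $t$, the law of $Q_T$ under $P_\iota$ does not depend on $\iota$.
\item (\textit{Correctness}) For every $Q$ in the support of $P_\iota$, the file $x^{(\iota)}$ is determined by $\iota$, $Q$ and the $k$ answers, even if up to $b$ of them are altered.
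\end{enumerate}
\end{definition}

Every such scheme has rate~\eqref{cap}. Only the answers are required to be linear, and the parts of a query that refer to different files may be dependent.

\begin{definition}[upload cost]
The upload cost of a scheme is $\UC=\frac1k\sum_{j=1}^kH(Q_j)$. The optimal upload per file is
\[
U_q(t,b,k)=\liminf_{m\to\infty}\ \inf\frac{\UC}{m},
\]
where the infimum is over scalar linear $(t,b,k)$-schemes over $\FF_q$ with $m$ files.
\end{definition}

By privacy, $\UC$ does not depend on $\iota$. Up to one bit, $H(Q_j)$ is the least expected length of a prefix-free encoding of $Q_j$. Lower bounds on $\UC$ therefore apply to any encoding of the queries, including those of fixed length. Scheme $\Pi_2$ gives
\begin{equation}\label{source}
U_q(t,b,k)\le\ell\log q\qquad(q\ge k,\ \ell\ge2).
\end{equation}

We use the following standard form of correctness.

\begin{lemma}\label{span}
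Correctness holds for $\iota$ and $Q$ if and only if $E_\iota\subseteq\spn Q_A$ for every $A\subseteq[k]$ of size $n$.
\end{lemma}
\begin{proof}
Two databases can lead to the same received word exactly when their true answers differ in at most $2b$ places. This means that their difference is orthogonal to $Q_A$ for some $A$ of size $n$. Correctness says that every such difference is orthogonal to $E_\iota$.
\end{proof}

\subsection{A PIR Scheme without Collusion}\label{warm}
Both of our schemes use the setting of~\cite{KDKW}. Let $\ell=s\Delta$ with $s\ge2$, and put $r=\Delta+t+2b$. Fix $\alpha_1,\ldots,\alpha_\Delta\in\FF_{q^s}$ whose minimal polynomials $\tilde f_1,\ldots,\tilde f_\Delta$ over $\FF_q$ are distinct and of degree $s$. The choice $\Delta=1$ is available for every $\ell\ge2$. We regard a file as $(x^{(i)}_1,\ldots,x^{(i)}_\Delta)\in\FF_{q^s}^\Delta$.

Server $j$ computes a linear combination $y_j\in\FF_{q^s}$ of these symbols. When all $k$ servers are used, it returns $\Tr(y_j)$, so the scheme is scalar linear. The scheme has \emph{recovery threshold} $r$ if any $r$ of the values $y_j$, up to $b$ of them wrong, also determine the file. The next lemma combines the trace decoding of~\cite{KDKW} with the Cauchy--Vandermonde form of answers used in~\cite{JSJ}.

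\begin{lemma}\label{decode}
Let $u_1,\ldots,u_k\in\FF_q$ be known and distinct, and let
\begin{equation}\label{form}
y_j=\sum_{a=1}^\Delta\frac{c_a}{\alpha_a-u_j}+\psi(u_j),\qquad j\in[k],
\end{equation}
where $c_a\in\FF_{q^s}$ and $\psi\in\FF_{q^s}[\xi]$ has degree less than $t$. In the presence of up to $b$ errors, $c_1,\ldots,c_\Delta$ can be recovered from any $r$ of the $y_j$, and also from the $k$ traces $\Tr(y_j)$.
\end{lemma}
\begin{proof}
The values $y_j\prod_a(\alpha_a-u_j)$ are evaluations of a polynomial of degree less than $\Delta+t=r-2b$. Reed--Solomon decoding finds it from any $r$ of them, and partial fractions give the $c_a$.

Let $\bar\psi$ be obtained by applying $\Tr$ to the coefficients of $\psi$. Since $u_j\in\FF_q$, we have $\Tr(y_j)=\phi(u_j)$, where
\[
\phi(\xi)=\sum_{a=1}^\Delta\sum_{h=0}^{s-1}\frac{c_a^{q^h}}{\alpha_a^{q^h}-\xi}+\bar\psi(\xi).
\]
The polynomial $\phi\prod_a\tilde f_a$ has degree less than $\ell+t=k-2b$, so Reed--Solomon decoding finds $\phi$. The $\ell$ elements $\alpha_a^{q^h}$ are distinct, and hence $\phi$ determines the $c_a$.
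\end{proof}

\noindent\rule{\columnwidth}{0.8pt}
\textit{Scheme $\Gamma_1$:} $1$-private $b$-byzantine resistant PIR\\[-1.5mm]
\rule{\columnwidth}{0.4pt}

Let $q\ge k$, and fix distinct elements $\beta_z\in\FF_q$, $z\in\ZZ_k$.
\begin{itemize}
\item \textit{Query generation algorithm:} The user draws a uniform vector in $\ZZ_k^m$. Server $j$ receives this vector with $j$ added to entry $\iota$.
\item \textit{Answer generation algorithm:} On receiving $(z_1,\ldots,z_m)$, server $j$ computes $y_j=\sum_{i,a}x_a^{(i)}/(\alpha_a-\beta_{z_i})$.
\item \textit{File retrieval algorithm:} The user applies Lemma~\ref{decode}.
\end{itemize}
\noindent\rule{\columnwidth}{0.4pt}

\begin{theorem}\label{thm1}
For $t=1$, $\ell\ge2$ and $q\ge k$, scheme $\Gamma_1$ is a scalar linear $(1,b,k)$-scheme with recovery threshold $r$ and $\UC\le m\log k$.
\end{theorem}
\begin{proof}
Each server receives a uniform element of $\ZZ_k^m$. The files $i\ne\iota$ contribute the same amount to every $y_j$, and entry $\iota$ is different at different servers. So~\eqref{form} holds with $c_a=x_a^{(\iota)}$ and a constant $\psi$.
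\end{proof}

\section{$2$-Private PIR Scheme with Short Queries}
Scheme $\Pi_2$ hides the index by adding noise. We hide it by multiplying linear factors. Consider two families of rational functions of $\xi$, indexed by $u\in\FF_q$:
\[
\{R(\xi)(\xi-u)\}_u\qquad\text{and}\qquad\{R'(\xi)/(\xi-u)\}_u.
\]
The first spans a space of dimension two, which suits the unwanted files. The second is linearly independent, which suits the wanted file. Yet any two members of the second family are two members of a family of the first kind, with $R=R'/((\xi-u)(\xi-v))$. The task is to find a distribution of small entropy under which the two kinds of pairs are exactly indistinguishable.

Let $t=2$ and $q\ge k+2$, and put
\[
\theta=\frac{k}{q-1},\qquad\lambda=\sqrt\theta,\qquad\eta=\frac{\theta}{q-k}.
\]
For an integer vector $\e=(e_u)_{u\in\FF_q}$, define
\begin{gather*}
R_{\e}(\xi)=\prod_{u\in\FF_q}(\xi-u)^{e_u},\qquad
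\sigma(\e)=\sum_{u\in\FF_q}e_uu\in\FF_q,\\
\nu(\e)=\prod_{u\in\FF_q}\frac{1-\lambda}{1+\lambda}\,\lambda^{|e_u|}.
\end{gather*}
Then $\nu$ is a probability distribution. Each $R_{\e}(\alpha_a)$ is defined and nonzero, because $\alpha_a\notin\FF_q$. We write $\one_u$ for the unit vector at $u$.

\noindent\rule{\columnwidth}{0.8pt}
\textit{Scheme $\Gamma_2$:} $2$-private $b$-byzantine resistant PIR\\[-1.5mm]
\rule{\columnwidth}{0.4pt}
\begin{itemize}
\item \textit{Query generation algorithm:}
\begin{enumerate}
\item Draw $\e$ from $\nu$. Independently, let $Y_0=\FF_q$ with probability $\eta$, and otherwise let $Y_0$ be a uniform $k$-subset of $\FF_q$. Put $Y=Y_0\cup\{u:e_u\ge1\}$.
\item Accept with probability $\frac{|Y|(|Y|-1)}{q(q-1)}$. Otherwise return to step 1.
\item Draw a uniform tuple $(u_1,\ldots,u_k)$ of distinct elements of $Y$, and put $\beta_j=\sigma(\e)-u_j$.
\item For each $i\ne\iota$, draw $\e^{(i)}$ from $\nu$ independently. Server $j$ receives $(\mathbf{z}_j^{(1)},\ldots,\mathbf{z}_j^{(m)})$, where
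\begin{align}
\mathbf{z}_j^{(\iota)}&=\e-\one_{u_j},\notag\\
\mathbf{z}_j^{(i)}&=\e^{(i)}+\one_{\beta_j-\sigma(\e^{(i)})}\quad(i\ne\iota).\label{unwanted}
\end{align}
\end{enumerate}
\item \textit{Answer generation algorithm:} Server $j$ computes
\[
y_j=\sum_{i=1}^m\sum_{a=1}^\Delta R_{\mathbf{z}_j^{(i)}}(\alpha_a)\,x_a^{(i)}.
\]
It returns $y_j$ for retrieval from $r$ servers, and $\Tr(y_j)$ for retrieval from $k$ servers.
\item \textit{File retrieval algorithm:} The user finds $c_1,\ldots,c_\Delta$ by Lemma~\ref{decode} and outputs $x_a^{(\iota)}=c_a/R_{\e}(\alpha_a)$.
\end{itemize}
\noindent\rule{\columnwidth}{0.4pt}

\begin{theorem}\label{thm2}
For $t=2$, $\ell\ge2$ and $q\ge k+2$, scheme $\Gamma_2$ is a scalar linear $(2,b,k)$-scheme with recovery threshold $r$. If $q>2k$, then
\[
\UC\le4qm+\log q.
\]
\end{theorem}
\begin{proof}
We begin with correctness. Step 3 is always possible, since $|Y|\ge k$. File $\iota$ contributes $\sum_aR_{\e}(\alpha_a)x_a^{(\iota)}/(\alpha_a-u_j)$ to $y_j$. A file $i\ne\iota$ contributes
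\[
\sum_aR_{\e^{(i)}}(\alpha_a)\,x_a^{(i)}\bigl(\alpha_a+\sigma(\e^{(i)})-\sigma(\e)+u_j\bigr),
\]
which is the value at $u_j$ of a polynomial of degree at most one that does not depend on $j$. So~\eqref{form} holds with $c_a=R_{\e}(\alpha_a)x_a^{(\iota)}$, and Lemma~\ref{decode} covers both modes of retrieval.

For privacy, note that $1-\eta=\frac{q(q-k-1)}{(q-1)(q-k)}$. For distinct $u,v\in\FF_q$, step 1 therefore gives
\begin{align*}
\Pr(u\notin Y_0)&=(1-\eta)\tfrac{q-k}{q}=1-\theta,\\
\Pr(u,v\notin Y_0)&=(1-\eta)\tfrac{(q-k)(q-k-1)}{q(q-1)}=(1-\theta)^2.
\end{align*}
Thus the events $u\in Y_0$ are pairwise independent, each of probability $\theta$. Put $\rho_u=1$ if $e_u\ge1$ and $\rho_u=\theta$ otherwise. Then
\begin{equation}\label{incl}
\Pr(u,v\in Y\mid\e)=\rho_u\rho_v.
\end{equation}
Decreasing $e_u$ by one multiplies $\nu(\e)$ by $1/\lambda$ if $e_u\ge1$, and by $\lambda$ otherwise. In both cases the factor is $\rho_u/\lambda$, so
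\begin{equation}\label{ratio}
\nu(\e)\rho_u\rho_v=\theta\,\nu(\e-\one_u-\one_v).
\end{equation}

Fix two servers $j\ne j'$. Consider the event that one pass through steps 1--3 draws a given $\e$, accepts, and produces $(u_j,u_{j'})=(u,v)$. Given any $Y$ containing $u$ and $v$, steps 2 and 3 do this with probability $1/(q(q-1))$. By~\eqref{incl} and~\eqref{ratio}, the event has probability
\[
\frac{\nu(\e)\rho_u\rho_v}{q(q-1)}=\theta\cdot\frac{\nu(\e-\one_u-\one_v)}{q(q-1)}.
\]
Summing over $\e,u,v$ shows that a pass accepts with probability $\theta$. Moreover, in the accepted pass, the vector
\[
\e^{(\iota)}\triangleq\e-\one_{u_j}-\one_{u_{j'}}
\]
has law $\nu$, and $(u_j,u_{j'})$ is a uniform pair of distinct elements independent of it. Now
\[
\beta_j=\sigma(\e^{(\iota)})+u_{j'},\qquad\beta_{j'}=\sigma(\e^{(\iota)})+u_j.
\]
Hence $(\beta_j,\beta_{j'})$ is also a uniform pair of distinct elements independent of $\e^{(\iota)}$. Furthermore,
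\[
\mathbf{z}_j^{(\iota)}=\e^{(\iota)}+\one_{u_{j'}}=\e^{(\iota)}+\one_{\beta_j-\sigma(\e^{(\iota)})},
\]
and likewise for $j'$. So, for these two servers, formula~\eqref{unwanted} holds for \emph{all} $i\in[m]$. In it, $(\beta_j,\beta_{j'})$ and $\e^{(1)},\ldots,\e^{(m)}$ are independent and have laws that do not involve $\iota$. This proves privacy.

The same description gives $H(Q_j)\le\log q+mH(\nu)$. If $q>2k$, then $\lambda^2\le1/2$, and under $\nu$ we have $\EE|e_u|=2\lambda/(1-\lambda^2)\le2\sqrt2$. Gibbs' inequality against the two-sided geometric law with parameter $2^{-1/2}$ yields
\[
H(e_u)\le\log(3+2\sqrt2)+\tfrac12\EE|e_u|<4.
\]
Therefore $H(\nu)<4q$.
\end{proof}

\section{Lower Bound on the Upload Cost}
In this section the field and the scheme are arbitrary. We prove the following theorem.

\begin{theorem}\label{lower}
For every prime power $q$, we have $U_q(1,b,k)\ge\log k$. For $t\ge2$ and every integer $\tau$ with $1\le\tau\le t-1$,
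\begin{equation}\label{main}
U_q(t,b,k)\ge\frac1\tau\left(\ell\log\binom{k-t+1+\tau}{\tau}-\log(\ell+1)!\right).
\end{equation}
\end{theorem}

The idea is easiest to see for $t=2$. Discard the files after the $i$th, and view each query as a projective point. If a discarded file is wanted, the $k$ points typically lie on a line. If file $i$ is wanted, any $n$ of them are typically independent. Two servers cannot tell these situations apart. So a typical point lies on $\ell+1$ independent lines, each of which carries $k$ possible queries, and this forces the number of points to be large.

\subsection{Geometry of the Queries}
Let $Q_j^{[i]}$ be the \emph{truncation} of $Q_j$ to the first $i$ files, that is, its projection to $E_1\oplus\cdots\oplus E_i$. Call a tuple $Q$ \emph{$i$-regular} if any $t$ of the vectors $Q_1^{[i]},\ldots,Q_k^{[i]}$ are linearly independent. The proof of the next lemma is a rank version of the usual recursion in PIR converses~\cite{SJT,BU}.

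\begin{lemma}\label{regular}
For every $\iota$ and $0\le i\le m$, the probability under $P_\iota$ that $Q$ is not $i$-regular is at most
\[
\varepsilon_i\triangleq\min\Bigl\{1,\ t\tbinom kt(t/n)^i\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\kappa_i=\EE\rk Q_T^{[i]}$ for a uniform $t$-set $T$. By privacy, it does not depend on $\iota$. Take $i\ge1$, a tuple in the support of $P_i$, and an $n$-set $A$. By Lemma~\ref{span}, for every $T\subseteq A$,
\[
\rk Q_A^{[i]}=\ell+\rk Q_A^{[i-1]}\ge\ell+\rk Q_T^{[i-1]}.
\]
A uniform $t$-subset of $A$ contains on average a fraction $t/n$ of a basis chosen from $Q_A^{[i]}$. Averaging gives $\kappa_i\ge\frac tn(\ell+\kappa_{i-1})$, that is, $t-\kappa_i\le\frac tn(t-\kappa_{i-1})$. Since $\kappa_0=0$, we get $t-\kappa_i\le t(t/n)^i$. The expected number of dependent $t$-sets is at most $\binom kt(t-\kappa_i)$.
\end{proof}

\begin{lemma}\label{geometry}
Let $Q$ be in the support of $P_\iota$.
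\begin{enumerate}
\item[(a)] If $\iota>i$ and $Q$ is $i$-regular, then $Q_1^{[i]},\ldots,Q_k^{[i]}$ span a space of dimension $t$.
\item[(b)] If $\iota=i$ and $Q$ is $(i-1)$-regular, let $W$ be the span of $Q_1^{[i-1]},\ldots,Q_k^{[i-1]}$. Then $\dim W=t$, and any $n$ of the vectors $Q_j^{[i]}$ form a basis of $W\oplus E_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $|A|=n$, the span of $Q_A$ contains $E_\iota$, which truncation sends to zero. So $\rk Q_A^{[i]}\le n-\ell=t$. Since $n\ge t+1$ and any $t$ of the truncated vectors are independent, any $t$ of them span all the others.

(b) By (a), $\dim W=t$. The span of $Q_A^{[i]}$ contains $E_i$ and projects onto $W$. It thus equals $W\oplus E_i$, which has dimension $n$.
\end{proof}

\begin{lemma}\label{shorten}
For $t\ge2$, we have $U_q(t,b,k)\ge U_q(t-1,b,k-1)$.
\end{lemma}
\begin{proof}
Take a scheme with $m$ files, and number the servers so that $H(Q_k)$ is largest. Choose a value $z$ of $Q_k$ with
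\[
\sum_{j<k}H(Q_j\mid Q_k=z)\le\sum_{j<k}H(Q_j)\le(k-1)\UC.
\]
As $t\ge2$, none of these quantities depends on $\iota$. Choose a file $i_0$ on which $z$ is nonzero, or any file if $z=0$. There is a linear projection $\pi$ of $\FF_q^{m\ell}$ onto $\bigoplus_{i\ne i_0}E_i$ with $\pi(z)=0$.

For $\iota\ne i_0$, draw $Q$ from $P_\iota$ conditioned on $Q_k=z$, and use the queries $\pi(Q_1),\ldots,\pi(Q_{k-1})$. They are $(t-1)$-private. For every $(n-1)$-set $A\subseteq[k-1]$ we have $E_\iota\subseteq\spn(Q_A,z)$, and so $E_\iota\subseteq\spn\pi(Q_A)$. By Lemma~\ref{span}, this is a $(t-1,b,k-1)$-scheme with $m-1$ files and the same $\ell$. Its upload cost is at most $\UC$.
\end{proof}

\subsection{An Entropy Inequality for Joints}
A \emph{joint} in $\FF^d$ is a tuple $(p,L_1,\ldots,L_d)$, where $L_1,\ldots,L_d$ are affine lines through the point $p$ with linearly independent directions. The next lemma is an entropy form of Zhang's multijoints theorem~\cite{Zhang}; see Tang~\cite{Tang} for a factorisation form and Chao and Yu~\cite{CY} for the entropy viewpoint. We claim no novelty for it. Our $d$ grows with $k$, so the constant matters, and we include a proof by the handicap method of Yu and Zhao~\cite{YZ}.

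\begin{lemma}\label{joints}
Over any field $\FF$, a finitely supported random joint in $\FF^d$ satisfies
\[
\sum_{h=1}^dH(p\mid L_h)\le H(p)+\log d!.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of the point and $\mathcal P$ its support. Let $\mathcal S$ be the simplex of nonnegative vectors $\gamma=(\gamma_p)_{p\in\mathcal P}$ with sum $|\mathcal P|+1$. For $\gamma\in\mathcal S$ and a line $L$, let $c_L$ be the least $c\ge0$ with $\sum_{p\in L\cap\mathcal P}(\gamma_p-c)_+\le1$. This sum equals one at $c=c_L$ whenever $c_L>0$. Put
\[
w_{p,L}=(\gamma_p-c_L)_+,\qquad v_p=\min\prod_{h=1}^dw_{p,L_h},
\]
where the minimum is over the joints at $p$ that have positive probability. The number $c_L$ is the maximum of $0$ and of $(\sum_{p\in B}\gamma_p-1)/|B|$ over nonempty $B\subseteq L\cap\mathcal P$. Hence all these quantities are continuous in $\gamma$. We claim that
\begin{equation}\label{volume}
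\sum_{p\in\mathcal P}v_p\ge\frac1{d!}\qquad\text{for every }\gamma\in\mathcal S.
\end{equation}

Suppose not. At each $p$, choose a minimizing joint and affine coordinates $\xi_1,\ldots,\xi_d$ with origin $p$ whose axes are its lines. Consider polynomials $g$ of degree at most $D$. At each $p$, require the coefficient of $\xi_1^{e_1}\cdots\xi_d^{e_d}$ to vanish whenever $e_h\le Dw_{p,L_h}$ for all $h$. The number of conditions is at most $D^d\sum_pv_p+O(D^{d-1})$. For large $D$ this is less than $\binom{D+d}{d}$, so there is a solution $g\ne0$.

Let $M_p\le D$ be the order of vanishing of $g$ at $p$, and choose $p$ minimizing $M_p-D\gamma_p$. Some entry of $\gamma$ exceeds one, so the minimum is negative. In the coordinates at $p$, take a monomial $\xi_1^{e_1}\cdots\xi_d^{e_d}$ of degree $M_p$ that occurs in $g$. Then $e_h>Dw_{p,L_h}$ for some $h$; say $h=1$, and write $L=L_1$. If $c_L=0$, then $M_p\ge e_1>D\gamma_p$, which is false. So $c_L>0$.

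Let $f(\xi_1)\ne0$ be the coefficient of $\xi_2^{e_2}\cdots\xi_d^{e_d}$ in $g$. At each $p'\in L\cap\mathcal P$, the polynomial $f$ vanishes to order at least
\[
M_{p'}-(M_p-e_1)\ge e_1+D(\gamma_{p'}-\gamma_p)>D(\gamma_{p'}-c_L).
\]
Summing over the $p'$ with $\gamma_{p'}>c_L$ gives $\deg f>D$. This contradiction proves~\eqref{volume}.

Consider the closed sets $F_p=\{\gamma\in\mathcal S:v_p\ge\mu(p)/d!\}$. If $\gamma$ is supported on $B\subseteq\mathcal P$, then $v_p=0$ outside $B$, and~\eqref{volume} shows that $\gamma\in\bigcup_{p\in B}F_p$. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed sets covering the faces of a simplex in this way have a common point. Fix such a point $\gamma$. On each line the weights $w_{p,L}$ sum to at most one, so Gibbs' inequality gives $H(p\mid L_h)\le-\EE\log w_{p,L_h}$. Hence
\[
\sum_hH(p\mid L_h)\le-\EE\log v_p\le H(p)+\log d!.\qedhere
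\]
\end{proof}

\begin{corollary}\label{subspaces}
Let $V$ be an $\FF_q$-space of dimension $\tau+d$, with $\tau\ge1$. Let $X,L_1,\ldots,L_d$ be random subspaces that always satisfy $\dim X=\tau$, $\dim L_h=\tau+1$, $X\subset L_h$ and $\sum_hL_h=V$. Then
\[
\sum_{h=1}^dH(X\mid L_h)\le H(X)+\log d!.
\]
\end{corollary}
\begin{proof}
Extend scalars to the algebraic closure of $\FF_q$. Only finitely many subspaces occur. So a generic subspace $Z$ of dimension $d+1$ satisfies $\dim(Z\cap X)=1$ for every value of $X$, and $Z\cap X\cap X'=0$ for any two distinct values. In the projective space of $Z$, the point $p=Z\cap X$ therefore determines $X$.

Since $Z+X=V$, we have $L_h=X+(Z\cap L_h)$. It follows that the $Z\cap L_h$ are $d$ projective lines through $p$ that span $Z$. After removing a hyperplane that avoids all values of $p$, they form an affine joint. Now apply Lemma~\ref{joints}, using $H(p)=H(X)$ and $H(X\mid L_h)\le H(p\mid Z\cap L_h)$.
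\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Fix a scheme with $m$ files. Below, $O(1)$ may depend on $k$ and $q$, but not on $m$ or on the scheme. Independently of $Q$, choose a uniform $(t-1)$-set $S\subseteq[k]$ and a uniform $J\in[k]\setminus S$. For $0\le i\le m$, define
\[
X_i=\spn Q_S^{[i]},\qquad L_i=\spn Q_{S\cup\{J\}}^{[i]}.
\]
These subspaces involve only $t$ queries. \emph{Their joint law is therefore the same under every $P_\iota$}, and we may estimate each entropy under whichever $P_\iota$ is convenient. Note that $X_{i-1}$ is a function of $X_i$, and $L_{i-1}$ is a function of $L_i$.

Let $t=1$, and work under $P_i$. For an $(i-1)$-regular tuple, Lemma~\ref{geometry}(b) shows that $L_{i-1}$ does not depend on $J$, while the $k$ choices of $J$ give distinct $L_i$. Conditioning on $Q$, we obtain $H(L_i\mid L_{i-1})\ge(1-\varepsilon_{i-1})\log k$. Summing over $i$ gives
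\[
\log k+\UC\ge H(L_m)\ge m\log k-O(1),
\]
which is the first claim.

Now let $t\ge2$, and put
\[
K=\binom{k}{t-1},\qquad d=\ell+1,\qquad a_i=H(X_i\mid L_i).
\]

\textit{Step 1: a later file is wanted.} Let $i<m$ and work under $P_m$. For an $i$-regular tuple, $L_i$ does not depend on $(S,J)$, by Lemma~\ref{geometry}(a). The $K$ choices of $S$ give distinct $X_i$, since any $t$ of the truncated queries are independent. Thus
\begin{equation}\label{rich}
a_i\ge H(X_i\mid L_i,Q)\ge(1-\varepsilon_i)\log K.
\end{equation}

\textit{Step 2: file $i$ is wanted.} Let $i\geq1$ and work under $P_i$. Extend $J=J_1$ to a uniform tuple $(J_1,\ldots,J_d)$ of distinct elements of $[k]\setminus S$. This is possible because $t-1+d=n\le k$. Put $L_{i,h}=\spn Q^{[i]}_{S\cup\{J_h\}}$. Each pair $(X_i,L_{i,h})$ has the same law as $(X_i,L_i)$.

Let $G$ be the event that $Q$ is $(i-1)$-regular, and let $W$ be as in Lemma~\ref{geometry}(b). On $G$, every $L_{i,h}$ truncates to $W$, and in particular $L_{i-1}=W$. Given $G$ and the value of $W$, that lemma shows that $X_i,L_{i,1},\ldots,L_{i,d}$ satisfy the hypotheses of Corollary~\ref{subspaces} in $V=W\oplus E_i$. Averaging over $W$, which is a function of each $L_{i,h}$, we get
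\begin{equation}\label{cond}
\sum_{h=1}^dH(X_i\mid L_{i,h},G)\le H(X_i\mid L_{i-1},G)+\log d!.
\end{equation}

We remove the conditioning on $G$; terms multiplied by $\Pr(G)$ are read as zero if $\Pr(G)=0$. By Lemma~\ref{regular}, the indicator of $G$ has entropy at most $2\sqrt{\varepsilon_{i-1}}$. Given $L_{i,h}$, the subspace $X_i$ always has at most $q^{t^2}$ possible values. With $\delta_i=2\sqrt{\varepsilon_{i-1}}+\varepsilon_{i-1}t^2\log q$, it follows that
\[
a_i\le\Pr(G)\,H(X_i\mid L_{i,h},G)+\delta_i.
\]
Also, $\Pr(G)H(X_i\mid L_{i-1},G)\le H(X_i\mid L_{i-1})$. So~\eqref{cond} gives
\begin{equation}\label{step2}
d\,a_i\le H(X_i\mid L_{i-1})+\log d!+d\,\delta_i.
\end{equation}

\textit{Step 3: summing over the files.} By the chain rule,
\begin{align*}
H(X_i\mid L_{i-1})&=a_{i-1}+H(X_i\mid X_{i-1},L_{i-1})\\
&\le a_{i-1}+H(X_i)-H(X_{i-1}).
\end{align*}
Insert this into~\eqref{step2} and sum over $1\le i\le m-1$. We have $a_0=H(X_0)=0$ and $a_{m-1}\ge0$, and both $\varepsilon_i$ and $\delta_i$ decay geometrically. Together with~\eqref{rich}, this yields
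\begin{align*}
H(X_{m-1})&\ge(d-1)\sum_{i=1}^{m-1}a_i-m\log d!-O(1)\\
&\ge m\bigl(\ell\log K-\log(\ell+1)!\bigr)-O(1).
\end{align*}
On the other hand,
\[
H(X_{m-1})\le H(S)+H(Q_S\mid S)\le\log K+(t-1)\UC.
\]
This proves~\eqref{main} for $\tau=t-1$. For smaller $\tau$, first apply Lemma~\ref{shorten} $t-1-\tau$ times. That leaves $k-t+1+\tau$ servers, privacy $\tau+1$, and the same $\ell$. \hfill$\square$

\begin{corollary}\label{simple}
For every prime power $q$,
\begin{equation}\label{low2}
U_q(2,b,k)\ge\ell\log\frac{2k}{\ell+3}\ge\ell\log\frac32.
\end{equation}
For $t\ge3$ and $2\le\tau\le t-1$,
\begin{align}
U_q(t,b,k)&\ge\frac\ell2\log(k-t+2),\label{low3}\\
U_q(t,b,k)&\ge\Bigl(1-\frac1\tau\Bigr)\ell\log\frac{k-t+2}{\tau}.\label{lowt}
\end{align}
\end{corollary}
\begin{proof}
The AM--GM inequality for $2,3,\ldots,\ell+1$ gives $(\ell+1)!\le((\ell+3)/2)^\ell$. So~\eqref{main} implies
\[
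U_q(t,b,k)\ge\frac\ell\tau\log\Biggl(\frac2{\ell+3}\prod_{j=1}^\tau\frac{k-t+1+j}{j}\Biggr).
\]
For $t=2$ and $\tau=1$ this is~\eqref{low2}, as $\ell\le k-2$ and $k\ge3$. For $\tau\ge2$, the factor with $j=2$ is at least $(\ell+3)/2$. The factor with $j=1$ is $k-t+2$, and every factor is at least $(k-t+2)/\tau$. This gives~\eqref{low3} and~\eqref{lowt}.
\end{proof}

\section{Comparison}
Table~\ref{table} compares the schemes with the lower bounds. For the same $t$, $b$, $k$, $q$ and $\Delta$, our schemes and $\Pi_2$ have the same file size, download cost and recovery threshold. Together, the bounds answer our question.

\begin{table*}[t]
\centering
\caption{Upload of scalar linear schemes with rate $\ell/k$, in expected bits per server and per file, as $m\to\infty$ ($\ell\ge2$, $q\geq k$).}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
& $t=1$ & $t=2$ & $t\ge3$\\ \hline
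Scheme $\Pi_2$ of~\cite{KDKW} & $\ell\log q$ & $\ell\log q$ & $\ell\log q$\\ \hline
Schemes $\Gamma_1$ and $\Gamma_2$ & $\log k$ & at most $4q$, for $q>2k$ & --\\ \hline
Lower bound & $\log k$ & $\ell\log\frac{2k}{\ell+3}$ & $\frac\ell2\log(k-t+2)$\\ \hline
Optimum for $\ell=\Omega(k)$ and $2k<q\le4k$ & $\log k$ & $\Theta(k)$ & $\Theta(k\log k)$\\ \hline
\end{tabular}
\end{table*}

\begin{theorem}\label{tri}
Fix $c>0$. Let $k\to\infty$, where $t$ and $b$ may vary subject to $\ell\ge ck$, and let $q$ be a prime power with $2k<q\le4k$. Then scalar linear schemes satisfy
\[
U_q(t,b,k)=\begin{cases}\log k,&t=1,\\ \Theta(k),&t=2,\\ \Theta(k\log k),&t\ge3.\end{cases}
\]
More precisely, for $t\ge3$,
\[
\frac{t-2}{t-1}-o(1)\le\frac{U_q(t,b,k)}{\ell\log q}\le1.
\]
\end{theorem}
\begin{proof}
For $t=1$, combine Theorems~\ref{thm1} and~\ref{lower}. For $t=2$, Theorem~\ref{thm2} and~\eqref{low2} give $ck\log\frac32\le U_q(2,b,k)\le16k$. For $t\ge3$, the upper bound is~\eqref{source}. For the lower bound, use~\eqref{lowt} with $\tau=\min\{t-1,\lceil\log k\rceil\}$. Since $k-t\ge ck$, we have $\log\frac{k-t+2}{\tau}=(1-o(1))\log q$.
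\end{proof}

A suitable $q$ always exists, for example a power of two. The lower bounds do not involve $q$, so no other field gives a smaller order of growth. In the regime of Theorem~\ref{tri}, the upload of $\Pi_2$ is within a factor $2+o(1)$ of the optimum for every $t\ge3$, and within a factor $1+o(1)$ when $t\to\infty$. The gain for $t=2$ is asymptotic: the bound $4q$ falls below $\ell\log q$ only when there are more than a hundred servers.

\section{Conclusion}
We asked whether a scalar linear byzantine-resistant PIR scheme at the asymptotic capacity needs queries as long as the database. For rates bounded away from zero, $2k<q\le4k$ and many files, the answer is yes, up to a constant factor, once three servers may collude. With two colluding servers, the expected length can be reduced by a factor of order $\log k$, and no further. We have not determined the leading constant for fixed $t\ge2$, or whether the saving for $t=2$ is possible with queries of fixed length. It is also open whether the lower bounds for $t\geq2$ extend to longer files or to nonlinear answers.

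\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{BU} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1706.01442.
\bibitem{KDKW} S. Kruglik, S. H. Dau, H. M. Kiah, and H. Wang, ``$k$-server Byzantine-resistant PIR scheme with optimal download rate and optimal file size,'' 2023, arXiv:2302.02230.
\bibitem{BEP} S. R. Blackburn, T. Etzion, and M. B. Paterson, ``PIR schemes with small download complexity and low storage requirements,'' \emph{IEEE Trans. Inf. Theory}, 2020, arXiv:1609.07027.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1808.07536.
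\bibitem{SJ} H. Sun and S. A. Jafar, ``On the capacity of locally decodable codes,'' \emph{IEEE Trans. Inf. Theory}, 2020, arXiv:1812.05566.
\bibitem{Taj} R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti, and C. Hollanti, ``Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1806.08006.
\bibitem{FIKW} I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, ``On the download rate of homomorphic secret sharing,'' in \emph{Proc. ITCS}, 2022.
\bibitem{BW} K. Blackwell and M. Wootters, ``A characterization of optimal-rate linear homomorphic secret sharing schemes, and applications,'' in \emph{Proc. ITCS}, 2024.
\bibitem{WY} D. Woodruff and S. Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' in \emph{Proc. CCC}, 2005.
\bibitem{GK} L. Guth and N. H. Katz, ``Algebraic methods in discrete analogs of the Kakeya problem,'' \emph{Adv. Math.}, vol.~225, 2010.
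\bibitem{Zhang} R. Zhang, ``A proof of the multijoints conjecture and Carbery's generalization,'' \emph{J. Eur. Math. Soc.}, vol.~22, no.~8, 2020.
\bibitem{YZ} H.-H. H. Yu and Y. Zhao, ``Joints tightened,'' \emph{Amer. J. Math.}, vol.~145, 2023.
\bibitem{JSJ} Z. Jia, H. Sun, and S. A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{SJT} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Tang} M. C. Y. Tang, ``Multijoints and factorisation,'' 2022, arXiv:2203.02328.
\bibitem{CY} T.-W. Chao and H.-H. H. Yu, ``When joints meet extremal graph theory: hypergraph joints,'' 2024, arXiv:2410.06498.
\bibitem{KKM} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol.~14, 1929.
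\end{thebibliography}
\end{document}
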